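# A short proof that Armijo-type searches yield Generalized Cauchy Points under exact or inexact projections on convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sartenaer studied two backtracking searches on a closed convex set, one with exact and one with inexact projections, and related them to the Goldstein-type conditions that define a Generalized Cauchy Point. We give a short, self-contained proof of both results. The current point is assumed non-critical, and the model differentiable at that point and continuous in the trust region. The inexact search starts from a radius in the range prescribed by Sartenaer. One lemma makes both backtracking loops finite, and one convex set replaces the analysis of the restricted path.

The inexact result requires a correction of one constant. If the candidate steps achieve a fraction $\mu_3$ of the best linear decrease and the backtracking factor is $\beta$, the final step achieves the fraction $2\sqrt\beta\,\mu_3/(1+\sqrt\beta)$. An example in the $\ell_\infty$-norm shows that no larger fraction can be guaranteed.

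**Keywords:** Trust region method, convex constraints, Armijo rule, inexact projection, Generalized Cauchy Point.

## 1 Introduction

Trust region methods for minimization over a convex set owe their global convergence to a *Generalized Cauchy Point* (GCP), a feasible point that reduces the model sufficiently. Toint [13] and Moré [9] look for it on the projected gradient path. Conn, Gould, Sartenaer and Toint [3] dispense with exact projections. They ask instead for a fixed fraction of the best decrease of the linearized model on the feasible part of a ball. In [3] and [13], the step is selected by conditions of Goldstein type.

Backtracking rules of Armijo type, introduced for gradient projection by Bertsekas [1], are easier to implement. Sartenaer [12] established that they fit both frameworks. The exact case is Theorem 2 of [12], which credits Moré [9] with an analogous result. The inexact case consists of Lemma 3 and Theorems 4 and 5 of [12], and concerns a procedure called the GCP$_{\mathcal A}$ Algorithm. The proofs there use a Lipschitz continuous model gradient and properties of the projected gradient path taken from [13]. The hardest part, a bisection along a curved *restricted path*, is referred to Lemma 20 and Theorem 24 of [3].

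We prove all these results directly, without a Lipschitz assumption. The only external fact we need is that projection on a closed convex set is non-expansive. The main simplification is to write the restriction operator as $y\mapsto y/q(y)$ with $q$ convex. The required inequalities then have to be checked at only three points, and the same function $q$ gives the continuity of the path.

One reading of Theorem 5 of [12] is not proved here, because it is false. That paper uses the same constant $\mu_3$ for the candidate steps and for the final step, and we show by an example that the final step may fail to keep it. Our short proof gives $\beta\mu_3$, and a few more lines give the best possible constant. The framework of [3] accepts any fixed constant in $(0,1]$. For fixed $\beta$, the GCP$_{\mathcal A}$ Algorithm is therefore still an implementation of that framework, as Theorem 5 of [12] asserts.

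Several ingredients are known.

- The scaling inequality (2.3) comes from [3].
- A projected gradient step is known to solve a linear problem on the feasible part of a ball; see [4, Chapter 12], [5] and [8].
- Armijo searches have been analyzed without Lipschitz constants in [2] and [6]. The mechanism of our Lemma 1 also appears in [10, Section 5.1].
- The closing case distinction in the proof of Theorem 2 is that of [12].
- The facts on gauges in Section 4 are classical [11], as is the nested interval argument.

An Armijo search for a different notion of inexact projection is studied in [7]. We are not aware of an earlier source for the three-point argument or for the results of Section 5. Our account of the algorithms and statements of [3] follows [12]; we have not checked it against the text of [3].

Section 2 treats exact projections. Section 3 describes the inexact search, and Section 4 proves that it is finite and produces a GCP. Section 5 determines the best constant, and Section 6 concludes.

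## 2 The Armijo-type rule along the exact projected gradient path

We fix one outer iteration, omit its index, and move the current point to the origin. Thus $X\subseteq\mathbf R^n$ is closed and convex, with $0\in X$. We are given a norm $\|\cdot\|$, a radius $\Delta>0$, and constants
$$0<\mu_1<\mu_2<1,\qquad \nu_1>0,\qquad \beta\in(0,1),\qquad \gamma>0 .$$
Throughout the paper, the model $m$ is assumed continuous on $\{s\in X:\|s\|\le\nu_1\Delta\}$ and differentiable at the origin, with gradient $g$. These assumptions are weaker than those of [12].

We denote the linear decrease and the model decrease by
$$\phi(s)\stackrel{\rm def}{=}-\langle g,s\rangle,\qquad D(s)\stackrel{\rm def}{=}m(0)-m(s),$$
so that
$$D(s)=\phi(s)+o(\|s\|). \tag{2.1}$$
The Armijo condition and the opposite Goldstein condition are
$$D(s)\ge\mu_1\phi(s), \tag{A}$$
$$D(s)\le\mu_2\phi(s). \tag{G}$$
The best linear decrease within distance $t\ge0$ is
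$$\alpha(t)\stackrel{\rm def}{=}\max\{\phi(s): s\in X,\ \|s\|\le t\}. \tag{2.2}$$
This function is non-negative and nondecreasing. Multiplying a maximizer by $\lambda$ shows that
$$\alpha(\lambda t)\ge\lambda\,\alpha(t)\qquad(0\le\lambda\le1). \tag{2.3}$$
Hence $\alpha(t)$ is positive for all $t>0$ as soon as it is positive for one.

The following lemma serves for both searches.

**Lemma 1** *Assume that $\alpha(1)>0$, and let $\mu>0$. Then (A) holds for every sufficiently short $s\in X$ such that $\phi(s)\ge\mu\,\alpha(\|s\|)$.*

**Proof.** If $\|s\|\le1$, then (2.3) gives $\phi(s)\ge\mu\alpha(1)\|s\|$. By (2.1),
$$D(s)-\mu_1\phi(s)\ge(1-\mu_1)\mu\alpha(1)\|s\|+o(\|s\|),$$
which is non-negative for small $\|s\|$. □

In the rest of this section the norm is Euclidean. The projected gradient path is $d(\theta)\stackrel{\rm def}{=}P_X(-\theta g)$, where $P_X$ is the projection on $X$. Algorithm 1b of [12] takes the first $\theta$ among $\gamma,\gamma\beta,\gamma\beta^2,\dots$ such that
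$$\|d(\theta)\|\le\nu_1\Delta\quad\text{and}\quad d(\theta)\text{ satisfies (A)}. \tag{2.4}$$
Toint's conditions, (2.2)–(2.5) in [12], require (2.4) together with one of the following:
$$\theta\ge\min\{\nu_3\Delta/\|g\|,\ \nu_4\}, \tag{2.5}$$
$$\theta\ge\nu_2\theta'\ \text{ for some }\theta'>0\text{ such that }d(\theta')\text{ satisfies (G)}. \tag{2.6}$$

**Theorem 2** *Assume that $d(1)\ne0$. Then the search terminates, and its result $\theta$ satisfies (2.4) and one of (2.5), (2.6), with $\nu_2=\beta$, $\nu_3=\beta\nu_1$ and $\nu_4=\gamma$.*

**Proof.** Let $\theta>0$, $d=d(\theta)$ and $z\in X$. Expanding $\|d+\theta g\|^2\le\|z+\theta g\|^2$ gives
$$2\theta\,(\phi(d)-\phi(z))\ge\|d\|^2-\|z\|^2 .$$
Hence $\phi(d)=\alpha(\|d\|)\ge0$. The choice $z=0$, $\theta=1$ gives $\phi(d(1))>0$, so $\alpha(1)>0$. Since $P_X$ is non-expansive, $\|d(\theta)\|\le\theta\|g\|$. Lemma 1 now shows that (2.4) holds for all small $\theta$, so the search terminates.

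If its result is $\theta=\gamma$, then (2.5) holds. Otherwise $\theta'=\theta/\beta$ was rejected. If $d(\theta')$ was too long, then $\nu_1\Delta<\theta\|g\|/\beta$, which gives (2.5). If not, it violated (A). It then satisfies (G), because $\phi(d(\theta'))\ge0$, and this gives (2.6). □

## 3 The Armijo-type rule with inexact projections

The norm is now arbitrary, and we are also given $\nu_3\in(0,\nu_1)$ and $\nu_4\in(0,1]$. We set
$$t_{\min}\stackrel{\rm def}{=}\min\{\nu_3\Delta,\nu_4\}.$$
For $\mu\in(0,1]$, we call $s$ a *GCP with constant $\mu$* if, for some $t>0$,
$$s\in X,\qquad \|s\|\le\min\{t,\nu_1\Delta\},\qquad \phi(s)\ge\mu\,\alpha(t), \tag{3.1}$$
and
$$s\text{ satisfies (A)},\qquad\text{and either } t\ge t_{\min}\text{ or } s\text{ satisfies (G)}. \tag{3.2}$$
These are the conditions (3.1)–(3.5) of Algorithm 2 in [12], with $\mu$ in the place of $\mu_3$.

The search uses an accuracy $\mu_3\in(0,1]$ and an initial radius $\gamma$ which, as in (4.9) of [12], must satisfy
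$$t_{\min}\le\gamma\le\nu_1\Delta. \tag{3.3}$$

**GCP$_{\mathcal A}$ Algorithm**

**Step 0 : initialization.** Set $i=0$.

**Step 1 : candidate step.** Set $t_i=\gamma\beta^i$, and choose any $s_i\in X$ with $\|s_i\|\le t_i$ and $\phi(s_i)\ge\mu_3\alpha(t_i)$.

**Step 2 : backtracking.** If $s_i$ violates (A), increase $i$ by one and go to Step 1.

**Step 3 : exit.** If $t_i\ge t_{\min}$ or $s_i$ satisfies (G), return $s_i$. Otherwise return the result of the RS Algorithm for
$$s^l=s_i,\qquad s^u=s_{i-1},\qquad s^p=\sigma s^l,\quad\text{where }\ \sigma=\max\{1,\|s^u\|/\|s^l\|\}.$$

(The arbitrary vector $s_0^u$ of [12] is omitted, since it is never used.)

The *restriction* $R[y]$ is the point of $[0,y]\cap X$ nearest to $y$. Let $y(\delta)$, $0\le\delta\le1$, be any continuous parametrization of the broken line $[s^l,s^p]\cup[s^p,s^u]$ with $y(0)=s^l$ and $y(1)=s^u$. The *restricted path* is $z(\delta)\stackrel{\rm def}{=}R[y(\delta)]$, and the RS Algorithm bisects along it.

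**RS Algorithm**

Start from $[l,u]=[0,1]$ and repeat the following with $\delta=(l+u)/2$. If $z(\delta)$ violates (A), set $u=\delta$. Otherwise, if it violates (G), set $l=\delta$. Otherwise return $z(\delta)$.

## 4 Finiteness and consistency of the GCP$_{\mathcal A}$ Algorithm

**Theorem 3** *Assume that (3.3) holds and that $\alpha(1)>0$. Then the GCP$_{\mathcal A}$ Algorithm is well defined and terminates after finitely many steps, those of the RS Algorithm included. It returns a GCP with constant $\beta\mu_3$.*

**Proof.** We have $\phi(s_i)\ge\mu_3\alpha(\|s_i\|)$ and $\|s_i\|\le\gamma\beta^i$, so Step 3 is reached by Lemma 1. If $s_i$ is returned, it satisfies (3.1)–(3.2) with $t=t_i$ and $\mu=\mu_3$, hence also with $\mu=\beta\mu_3$.

Otherwise $t_i<t_{\min}\le t_0$, so $i\ge1$ and $s^u$ is defined. Moreover $s^u$ violates (A), and $s^l$ violates (G), so that $s^l\neq0$. Set
$$t=t_{i-1},\qquad c=\beta\mu_3\alpha(t)>0,\qquad q(y)\stackrel{\rm def}{=}\inf\{\lambda\ge1: y/\lambda\in X\}.$$
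Since $X$ is closed, convex and contains $0$, the epigraph of $q$ is the closed convex set $\{(y,\lambda):\lambda\ge1,\ y\in\lambda X\}$. Thus $q$ is convex and lower semicontinuous, and $R[y]=y/q(y)$ wherever $q$ is finite.

Consider the convex set
$$K\stackrel{\rm def}{=}\{y:\ \|y\|\le t,\ \ c\,q(y)\le\phi(y)\}.$$
It contains $s^u$ and $s^l$, because $q=1$ on $X$ and, by (2.3),
$$\phi(s^u)\ge\mu_3\alpha(t)\ge c,\qquad \phi(s^l)\ge\mu_3\alpha(\beta t)\ge c .$$
It contains $s^p$, because $q(s^p)\le\sigma$, $\phi(s^p)\ge\sigma c$ and $\|s^p\|=\max\{\|s^l\|,\|s^u\|\}$. It therefore contains the whole broken line. Dividing by $q(y)\geq1$, we find that every point $z$ of the restricted path satisfies
$$z\in X,\qquad\|z\|\le t\le\nu_1\Delta,\qquad\phi(z)\ge c. \tag{4.1}$$
This is (3.1) with $\mu=\beta\mu_3$. A point returned by the RS Algorithm also satisfies (A) and (G), hence (3.2).

It remains to show that the bisection stops. A finite convex function on a segment lies below its chords, so it is upper semicontinuous there. Hence $q$ is continuous on both segments of the broken line, and $z(\cdot)$ is continuous. At every stage, $z(l)$ violates (G) and $z(u)$ violates (A). If the bisection were infinite, these points would have a common limit $z^*$ on the path, with
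$$\mu_2\phi(z^*)\le D(z^*)\le\mu_1\phi(z^*).$$
This is impossible, since $\mu_1<\mu_2$ and $\phi(z^*)\ge c>0$. □

With $\beta$ and $\mu_3$ fixed over the outer iterations, the GCP$_{\mathcal A}$ Algorithm thus implements Algorithm 2 of [12]. Any prescribed constant $\mu<1$ is obtained by choosing $\beta\in[\mu,1)$ and $\mu_3=\mu/\beta$.

The set $K$ also contains the feasible segment $[s^l,s^u]$. Plain bisection on this segment therefore has the same guarantee, with no need for $s^p$ or for the restriction operator.

## 5 The best constant in the linear decrease condition

The proof of Theorem 3 is complete without this section. We show here that some loss in the constant is unavoidable, and we compute it. Let
$$\kappa\stackrel{\rm def}{=}\frac{2\sqrt\beta}{1+\sqrt\beta},\qquad\text{so that}\quad\beta<\kappa<1 .$$

**Theorem 4**

1. *Under the assumptions of Theorem 3, the GCP$_{\mathcal A}$ Algorithm returns a GCP with constant $\kappa\mu_3$.*
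2. *Let $\beta,\mu_1,\mu_2,\mu_3$ be given, and let $\kappa\mu_3<\mu\le1$. There is a run satisfying those assumptions whose result is not a GCP with constant $\mu$. In this run, $X$ is a box in $\mathbf R^3$, the norm is $\ell_\infty$, and the model is convex with Lipschitz continuous gradient.*

**Proof.** Only a result $z=R[y]$ of the RS Algorithm needs attention in the first item. We keep the notation $t=t_{i-1}$.

Each point $y$ of the broken line has the form $as^l+bs^u$ with $a,b\ge0$ and $a+b\ge1$, since its three vertices do. The point $w=y/(a+b)$ is feasible, so $q(y)\le a+b$. Hence
$$z=\lambda w,\qquad\lambda\ge1,\qquad w=(1-\tau)s^l+\tau s^u,\qquad\tau\in[0,1]. \tag{5.1}$$
Let $\rho=(1-\tau)\beta+\tau\in[\beta,1]$, so that $\|w\|\le\rho t$. We have $\alpha(\beta t)\ge(\beta/\rho)\alpha(\rho t)$ and $\alpha(t)\ge\alpha(\rho t)$. Therefore
$$\frac{\phi(w)}{\mu_3\alpha(\rho t)}\ \ge\ (1-\tau)\frac\beta\rho+\tau\ =\ \frac{\rho+\beta/\rho-2\beta}{1-\beta}\ \ge\ \frac{2\sqrt\beta-2\beta}{1-\beta}\ =\ \kappa .$$
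By (2.3), $\phi(z)\ge\kappa\mu_3\lambda\,\alpha(\rho t)\ge\kappa\mu_3\alpha(\lambda\rho t)$. We also have $\|z\|\le\lambda\rho t$, and $\|z\|\le\nu_1\Delta$ by (4.1). Since $z$ satisfies (A) and (G), conditions (3.1)–(3.2) hold with the radius $\lambda\rho t$.

For the second item, write $r=\sqrt\beta$, let $M>(1-r)^{-2}$, and take
$$X=[0,\beta]\times[0,r]\times[0,1],\qquad m(\xi)=-\xi_2+M\max\{0,\xi_3-r\}^2 .$$
In the $\ell_\infty$-norm, $\phi(\xi)=\xi_2$ and $\alpha(t)=\min\{t,r\}$. Choose $\gamma=\nu_4=1$ and $\Delta=1/\nu_3$, so that $t_{\min}=1$ and (3.3) holds. The steps
$$s_0=(\beta,\ \mu_3r,\ 1),\qquad s_1=(\beta,\ \mu_3\beta,\ \beta)$$
are admissible in Step 1 for $t_0=1$ and $t_1=\beta$. Since $D(s_0)<0$, the first violates (A). Since $D(s_1)=\phi(s_1)>0$, the second satisfies (A) and violates (G). As $t_1<t_{\min}$, the RS Algorithm is called. Let $\xi$ be its result.

In (5.1), the first coordinate of $w$ is $\beta$, so feasibility forces $\lambda=1$. Thus $\xi$ lies on the segment $[s_1,s_0]$, along which
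$$\xi_2=\mu_3r\Big(\kappa+\frac{\xi_3-r}{1+r}\Big)>0 .$$
Condition (G) forces $\xi_3>r$, and (A) then forces $M(\xi_3-r)^2\le\xi_2\le1$. For every $t\ge\|\xi\|_\infty$, we therefore have $\alpha(t)=r$ and
$$\phi(\xi)\le\mu_3\,(\kappa+M^{-1/2})\,\alpha(t).$$
For large $M$, this excludes (3.1) with constant $\mu$. □

The second item applies in particular to $\mu=\mu_3$. It does not depend on the details of the bisection. It uses only that the result lies on the restricted path and satisfies (A) and (G).

For a numerical instance, take $\beta=\frac14$ and $\mu_3=1$. The restricted path then joins $(\frac14,\frac14,\frac14)$ to $(\frac14,\frac12,1)$ and passes through $z=(\frac14,\frac13,\frac12)$. Here $\phi(z)=\frac13$, while $\alpha(t)=\frac12$ for all $t\ge\|z\|_\infty$. This contradicts the statement, quoted from [3] in the proof of Theorem 5 of [12], that the whole restricted path keeps the constant $\mu_3$.

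## 6 Conclusions

At a non-critical point, both Armijo-type searches of [12] produce Generalized Cauchy Points for continuous models that are differentiable at that point. The exact search does so with the constants given in [12]. The inexact search, under (3.3), does so with the constant $\kappa\mu_3$, which is the best one valid for all norms.

Results that require only conditions (3.1)–(3.2) with some fixed constant therefore apply to the GCP$_{\mathcal A}$ Algorithm, provided that $\beta$ stays bounded away from zero over the outer iterations.
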